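\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title{Optimal Non-Degenerate Perturbations of the Assignment Polytope and their Application to Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the $n\times n$ assignment polytope can be perturbed, in order to remove its degeneracy, without changing the solution of a convex maximization problem. Byrnes showed that a perturbation of size $t<\delta/(n(2n-1))$ is safe, where $\delta$ is a radius of continuity of the objective. He asked whether this bound is tight and whether it extends to transportation polytopes. We answer both questions. For his perturbation and $\delta\le\frac12$, the exact threshold is $\delta/\sqrt{n(2n^2+1)/3}$ for quasi-convex objectives and $2\delta/(\sqrt n+\sqrt{n^2+2n-2})$ for convex ones. Relaxing the column equations to inequalities raises the convex threshold to $\min(\delta/\sqrt n,1/n)$, and no perturbation of the row and column constraints improves on this by more than a constant factor. The sufficient conditions extend to all transportation polytopes with integer data, with bounds that depend only on the number of rows. For Graph Matching we obtain a non-degenerate formulation with $t=1/(2n)$ whose maximizers are, up to scaling, exactly the optimal permutation matrices.
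\end{abstract}

\section{Introduction}
This note concerns the maximization of a convex or quasi-convex function over the assignment polytope, and more generally over a transportation polytope. The Graph Matching Problem (GM) and the Quadratic Assignment Problem can both be written in this form \cite{Sherali,Maciel}. The classical algorithms for convex maximization of Tuy \cite{Tuy} and of Falk and Hoffman \cite{FalkHoffman} are designed for non-degenerate polytopes, whereas the assignment polytope is highly degenerate.

Degeneracy can be removed by shifting the row sums by a small amount $t$, an idea due to Orden \cite{Orden} and studied in detail by Liu \cite{Liu}. For a linear objective it is well known that any $t<1/n$ is harmless (see \cite{Orden,Orlin}), and an equivalent non-degenerate problem is also known for fixed cost objectives \cite{AhrensFinke}. For general quasi-convex objectives the best result we know of is the Optimal Basis Theorem of Byrnes \cite{Byrnes}. It says that every optimal basis of the perturbed, or ``surrogate'', problem is optimal for the original problem when $t<\delta/(n(2n-1))$. Here the objective is integer at the vertices and varies by less than $\frac12$ within distance $\delta$ of a vertex. Basic variables of the surrogate can be as small as $t$, so a larger $t$ means that less numerical precision is needed. Byrnes left open the tightness of his bound and its extension to transportation polytopes.

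Here we settle both questions. For the surrogate used in \cite{Byrnes} we find the exact thresholds, which have order $\delta/n^{3/2}$ for quasi-convex objectives and $\delta/n$ for convex ones. We then show that a surrogate with inequality constraints on the columns allows any $t<\min(\delta/\sqrt n,1/n)$. In this range every optimal basis is correct if the objective is convex, and at least one is correct under the original hypotheses of \cite{Byrnes}. The reason for the gain is that the error is governed by the distance between the two \emph{polytopes}, which is much smaller than the distance between corresponding \emph{vertices}. We also prove matching lower bounds that apply to every perturbation of the row and column constraints and every rule for rounding its vertices.

Finally, we turn to GM, where the guarantee of \cite{Byrnes} requires $t$ of order $n^{-9/2}$ for dense graphs. We show that $t=1/(2n)$ can be used for all pairs of graphs.

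\section{Non-Degenerate Perturbations and a Sharp Optimal Basis Theorem}
\subsection{Transportation Polytopes and Two Non-Degenerate Perturbations}
Let $m,n\ge2$, and let $r_1,\dots,r_m$ and $c_1,\dots,c_n$ be positive integers with the same total. For $x,y\in\RR^{m\times n}$ write $x\bullet y=\sum x_{ij}y_{ij}$ and $\norm{x}=\sqrt{x\bullet x}$. The original problem is
\[
\text{maximize } f(x)\quad\text{subject to}\quad \sum_j x_{ij}=r_i\ \ (i\le m),\quad \sum_i x_{ij}=c_j\ \ (j\le n),\quad x\ge0. \tag{I}
\]
Its feasible region $P$ has integer vertices. When $m=n$ and all $r_i=c_j=1$, $P$ is the assignment (or Birkhoff) polytope, whose vertices are the permutation matrices. For $0<t<1/m$ we consider two surrogate problems:
\begin{align*}
&\text{maximize } f(x)\quad\text{subject to}\quad \sum_j x_{ij}=r_i-t\ \ (i\le m),\quad \sum_i x_{ij}=c_j\ \ (j\le n-1),\quad x\ge0, \tag{II}\\
&\text{maximize } f(x)\quad\text{subject to}\quad \sum_j x_{ij}=r_i-t\ \ (i\le m),\quad \sum_i x_{ij}\le c_j\ \ (j\le n),\quad x\ge0. \tag{III}
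\end{align*}
Call their feasible regions $P_t$ and $R_t$. The polytope $P_t$ is Liu's perturbation \cite{Liu}, and it is a face of $R_t$. At $t=0$ both regions equal $P$.

Fix $\delta\in(0,1)$. We call $f:\RR^{m\times n}\to\RR$ \emph{admissible} if it satisfies the hypotheses of \cite{Byrnes}: it is continuous, quasi-convex, integer valued on the vertices of $P$, and
\[
|f(v)-f(y)|<\tfrac12\qquad\text{whenever $v$ is a vertex of $P$ and }\norm{v-y}<\delta .
\]
The result to be improved is the following. We do not use it in our proofs.

\begin{thm}[Byrnes, 2014]\label{thm:old}
Let $P$ be the Birkhoff polytope, $f$ admissible, and $0<t<\frac{\delta}{n(2n-1)}$. Then every optimal basis of {\rm(II)} is an optimal basis of {\rm(I)}.
\end{thm}
\begin{proof}
See \cite{Byrnes}, Theorem 2.8.
\end{proof}

Collect the slack variables of (III) in an extra row $0$, whose sum is then $mt$. This identifies $R_t$ with an $(m+1)\times n$ transportation polytope. Its bases are therefore the spanning trees of the complete bipartite graph joining rows $0,\dots,m$ to the columns \cite{DantzigThapa}. For a vertex $x$ of $R_t$, let $\hat x$ be the solution determined by the same basis at $t=0$. The next lemma shows in particular that this basis is unique. It is the standard argument behind Orden's perturbation (compare \cite{Orlin} and \cite{Liu}, Lemmas 3.3 and 5.1), and we include it for completeness.

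\begin{lem}\label{lem:linear}
Let $Q$ be $P_t$ or $R_t$, and let $x$ be a vertex of $Q$. Every basic variable of $x$ is at least $\min(t,1-mt)$, so $Q$ is non-degenerate. The point $\hat x$ is a vertex of $P$, and $|x_{ij}-\hat x_{ij}|\le mt$ for all $i,j$. If $x$ maximizes a linear function over $Q$, then $\hat x$ maximizes it over $P$.
\end{lem}
\begin{proof}
Regard $x$ as a vertex of $R_t$, take a basis for it, and root this tree at row $0$. For a tree edge $e$ let $k_e\le m$ be the number of rows in the subtree below $e$. Subtracting the column equations of that subtree from its row equations gives
\begin{equation}\label{eq:tree}
x_e=\hat x_e\pm k_et,\qquad \hat x_e\text{ an integer}.
\end{equation}
If $k_e=0$, the subtree is a single column $j$ and $x_e=c_j\ge1$. Otherwise $x_e$ is at distance at least $\min(t,1-mt)$ from every integer, and in particular from $0$. Also $\hat x_e\ge-mt>-1$, so $\hat x_e\ge0$. Hence the basis is feasible at $t=0$ and $\hat x$ is a vertex of $P$.

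If $x\in P_t$, then row $0$ is a leaf attached to column $n$, and deleting it leaves the basis of $x$ in (II). In either problem, a non-degenerate vertex maximizes a linear function only if its reduced costs are non-positive. Reduced costs do not depend on $t$, so the basis remains optimal at $t=0$.
\end{proof}

We say that a vertex $x$ of $Q$ is \emph{optimal} if it maximizes $f$ over $Q$, and that it \emph{rounds correctly} if $\hat x$ solves (I). Optimal vertices exist because $f$ is quasi-convex. In these terms, the conclusion of Thm.~\ref{thm:old} is that every optimal vertex of $P_t$ rounds correctly.

\subsection{The Sharp Optimal Basis Theorem}
We first measure how far the surrogates are from $P$. Put
\[
D=\sqrt{\frac{m(2m^2+1)}3},\qquad
\kappa=\begin{cases}\sqrt{n^2+2n-2}&\text{for the Birkhoff polytope},\\ \sqrt{2m^2-m}&\text{otherwise},\end{cases}\qquad
\beta=\begin{cases}\kappa&\text{if }Q=P_t,\\ \sqrt m&\text{if }Q=R_t.\end{cases}
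\]
Since $m\ge2$, we have $\sqrt m\le\beta\le D$.

\begin{prop}\label{prop:dist}
Let $Q$ be $P_t$ or $R_t$.
\begin{enumerate}[\rm(i)]
\item Every vertex $x$ of $Q$ satisfies $\norm{x-\hat x}\le Dt$.
\item Every point of $Q$ is within distance $\sqrt m\,t$ of $P$.
\item Every vertex of $P$ is within distance $\beta t$ of $Q$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) In the rooted tree of $x$, list rows $1,\dots,m$ so that descendants come before ancestors. The edge above the $l$-th row in the list has $k_e\le l$, and the values $k_e$ on the edges immediately below that row sum to at most $l-1$. Every tree edge that is not a slack is incident to exactly one of these rows. So \eqref{eq:tree} gives $\norm{x-\hat x}^2\le t^2\sum_{l=1}^m(l^2+(l-1)^2)=D^2t^2$.

(ii) Let $s\ge0$ be the vector of column slacks of $x\in R_t$, so that $\sum_js_j=mt$. Adding $s/m$ to each row of $x$ gives a point of $P$ at distance $\norm{s}/\sqrt m\le\sqrt m\,t$.

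(iii) Let $v$ be a vertex of $P$, and for each row $i$ choose a column $j(i)$ with $v_{i,j(i)}\ge1$. Subtracting $t$ from these $m$ entries gives a point of $R_t$ at distance $\sqrt m\,t$.

For $P_t$ we extend the construction in \cite{Byrnes}, Proposition 2.7. Choose a row $p$ with $v_{pn}\ge1$. For each $i\ne p$ move an amount $t$ from position $(i,j(i))$ to position $(p,j(i))$, and then subtract $mt$ from position $(p,n)$. The result lies in $P_t$, and its squared distance from $v$ is at most $t^2((m-1)+(m-1)^2+m^2)=t^2(2m^2-m)$. For the Birkhoff polytope the columns $j(i)$, $i\neq p$, are distinct and differ from $n$, so the squared distance is $t^2(2(n-1)+n^2)$.
\end{proof}

The proof of Thm.~\ref{thm:old} compares $f(x)$ with $f(\hat x)$ directly, and so it depends on the large distance in (i). The next proposition lets us use the small distance in (ii) instead. Its starting point is the classical fact that a maximizer of a convex function also maximizes a supporting linear function (\cite{Rockafellar}, Theorem 32.4).

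\begin{prop}\label{prop:witness}
Let $Q$ be $P_t$ or $R_t$, let $f$ be continuous and quasi-convex, and let $f^*=\max_Qf$. For some optimal vertex $x$ of $Q$ there is a point $w\in\RR^{m\times n}$ with
\[
\norm{w-\hat x}\le\sqrt m\,t\qquad\text{and}\qquad f(w)\ge f^*.
\]
If every local minimizer of $f$ on $\RR^{m\times n}$ is a global minimizer, in particular if $f$ is convex, then such a $w$ exists for every optimal vertex $x$.
\end{prop}
\begin{proof}
The set $K=\{y\in\RR^{m\times n}:f(y)<f^*\}$ is open and convex. If it is empty, take $w=\hat x$. Otherwise let $x^0$ be any optimal vertex. Since $x^0\notin K$, there is a $g$ with $\norm g=1$ and
\begin{equation}\label{eq:sep}
g\bullet y<g\bullet x^0\qquad\text{for all }y\in K.
\end{equation}
Let $x$ be a vertex maximizing $g\bullet y$ over $Q$. By \eqref{eq:sep}, $x\notin K$, so $x$ is optimal. By Lem.~\ref{lem:linear} and Prop.~\ref{prop:dist}(ii),
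\[
g\bullet\hat x=\max_{y\in P}g\bullet y\ \ge\ g\bullet x-\sqrt m\,t .
\]
Thus $w=\hat x+\sqrt m\,t\,g$ satisfies $g\bullet w\ge g\bullet x\ge g\bullet x^0$. Hence $w\notin K$, as required.

Now suppose that every local minimizer is global. A point of $Q$ outside the closure of $K$ would be a local minimizer with value $f^*$, which is impossible because $K\ne\emptyset$. So $Q$ lies in the closure of $K$. By \eqref{eq:sep}, $x^0$ then maximizes $g\bullet y$ over $Q$, and we may take $x=x^0$.
\end{proof}

We can now prove the main result. As in \cite{Byrnes}, the last step is that two integers which differ by less than $1$ are equal.

\begin{thm}[Sharp Optimal Basis Theorem]\label{thm:main}
Let $P$ be the transportation polytope of {\rm(I)}, let $0<t<1/m$, let $Q$ be $P_t$ or $R_t$, and let $f$ be admissible.
\begin{enumerate}[\rm(a)]
\item If $t<\delta/D$, then every optimal vertex of $Q$ rounds correctly.
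\item If $t<\delta/\beta$, then some optimal vertex of $Q$ rounds correctly. All of them do if every local minimizer of $f$ is global.
\item If $f$ is convex and $t<2\delta/(\sqrt m+\beta)$, then every optimal vertex of $Q$ rounds correctly.
\end{enumerate}
In particular, for the surrogate {\rm(III)} the condition in both {\rm(b)} and {\rm(c)} is $t<\delta/\sqrt m$.
\end{thm}
\begin{proof}
Let $v$ be a vertex solving (I), and put $M=f(v)$ and $f^*=\max_Qf$. By Prop.~\ref{prop:dist}(iii) there is a $z\in Q$ with $\norm{z-v}\le\beta t$. By integrality, a vertex $x$ rounds correctly as soon as $f(\hat x)>M-1$.

In cases (a) and (b) we have $\beta t<\delta$, so $f^*\ge f(z)>M-\frac12$. In case (a), every optimal vertex $x$ has $\norm{x-\hat x}<\delta$, so $f(\hat x)>f^*-\frac12>M-1$. In case (b), take $x$ and $w$ from Prop.~\ref{prop:witness}. Then $\norm{w-\hat x}<\delta$, so $f(\hat x)>f(w)-\frac12\ge f^*-\frac12>M-1$.

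For (c), let $u$ be any vertex of $P$ and let $\norm g=1$. By continuity $f(u+\delta g)\le f(u)+\frac12$. Convexity along the line through $u$ in direction $g$ then gives
\[
f(u+sg)\le f(u)+\frac s{2\delta}\quad(0\le s\le\delta),\qquad f(u-sg)\ge f(u)-\frac s{2\delta}\quad(s\ge0).
\]
Let $x$ be any optimal vertex and take $w$ from Prop.~\ref{prop:witness}. Note that $\sqrt m\,t<\delta$, since $\sqrt m\le\beta$. The first inequality at $u=\hat x$ and the second at $u=v$ yield
\[
f(\hat x)\ \ge\ f(w)-\frac{\sqrt m\,t}{2\delta}\ \ge\ f(z)-\frac{\sqrt m\,t}{2\delta}\ \ge\ M-\frac{(\sqrt m+\beta)t}{2\delta}\ >\ M-1.\qedhere
\]
\end{proof}

The general bounds depend only on $m$, and by transposing we may take $m$ to be the smaller dimension. The proof also shows that $f^*>M-1$ in each case. This extends Corollary 2.9 of \cite{Byrnes}, which is useful when an algorithm is stopped before it converges.

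\begin{cor}
Under the hypotheses of any part of Thm.~\ref{thm:main}, an integer upper bound on the optimal value of the surrogate problem is an upper bound on the optimal value of {\rm(I)}.
\end{cor}

\begin{example}
Take the Birkhoff polytope with $n=100$, and let $\delta\le0.1$. Thm.~\ref{thm:old} requires $t<\delta/19900$. With the same surrogate, hypotheses and conclusion, Thm.~\ref{thm:main} allows $t=\delta/817$. For convex $f$ it allows $t=\delta/56$ in {\rm(II)} and any $t<\delta/10$ in {\rm(III)}.
\end{example}

\subsection{Tightness of the Bounds}
For the rest of the note $P$ is the Birkhoff polytope, so $m=n$. We show that none of the thresholds in Thm.~\ref{thm:main} can be raised. The first lemma is stated for an arbitrary polytope because we shall use it again.

\begin{lem}\label{lem:bad}
Let $\delta\le\frac12$, let $Q\subset\RR^{n\times n}$ be a polytope, and let $\rho$ map the vertices of $Q$ to permutation matrices.
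\begin{enumerate}[\rm(i)]
\item If $\norm{x-\rho(x)}>\delta$ for a vertex $x$ of $Q$, then there is an admissible $f$ such that $x$ maximizes $f$ over $Q$ but $\rho(x)$ does not solve {\rm(I)}.
\item If some point of $Q$ is at distance more than $\delta$ from $P$, then there is a convex admissible $f$ with a unique maximizer $x$ over $Q$, and $\rho(x)$ does not solve {\rm(I)}.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $u=\rho(x)$ and $f(y)=\phi(\norm{y-u})$. Here $\phi$ is continuous and non-decreasing, equals $0$ on $[0,\delta]$, and equals $1$ from $\min(1,\norm{x-u})$ onwards. Distinct permutation matrices are at distance at least $2$. So $f$ is $0$ on the $\delta$-ball about $u$ and $1$ on the $\delta$-balls about the other vertices of $P$. It is quasi-convex and takes its largest value at $x$.

(ii) By separation there is a $g$ with $\norm g=1$ and $\max_{y\in Q}g\bullet y>h+\delta$, where $h=\max_{y\in P}g\bullet y$. After a small change in $g$, the maximum over $Q$ is attained at a single vertex $x$. Choose $(i,j)$ with $\rho(x)_{ij}=1$, and let
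\[
f(y)=-y_{ij}+L\max(0,\ g\bullet y-h-\delta).
\]
For large $L$ this convex function has $x$ as its only maximizer over $Q$. Within distance $\delta$ of $P$ it equals $-y_{ij}$. So it is admissible, and $\rho(x)$ does not solve (I).
\end{proof}

\begin{thm}\label{thm:tight}
Let $n\ge2$, $\delta\le\frac12$ and $0<t<1/n$, and let $Q$ be $P_t$ or $R_t$.
\begin{enumerate}[\rm(a)]
\item If $t>\delta/D$, then for some admissible $f$ there is an optimal vertex of $Q$ that does not round correctly.
\item If $t>\delta/\beta$, then for some admissible $f$ no optimal vertex of $Q$ rounds correctly.
\item If $t>2\delta/(\sqrt n+\beta)$, then for some convex admissible $f$ no optimal vertex of $Q$ rounds correctly.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $x_{ii}=1-it$ for $i\le n$ and $x_{i+1,i}=it$ for $i<n$, with all other entries zero. Then $x\in P_t$ and its support is a path, so it is a vertex of $P_t$ and of $R_t$. We have $\hat x=I$ and $\norm{x-I}=Dt>\delta$. Now apply Lem.~\ref{lem:bad}(i).

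For $Q=R_t$, the hypothesis of both (b) and (c) is $\sqrt n\,t>\delta$. A point of $P_t\subset R_t$ has last column sum $1-nt$, so its distance from $P$ is at least $\sqrt n\,t$. Lem.~\ref{lem:bad}(ii) applies.

It remains to prove (b) and (c) for $Q=P_t$. We use two auxiliary functions. The first is
\[
\psi(y)=\frac1\kappa\max_{v}\Big[(v\bullet y-n)+n(y_{nn}-1)-\Big(\sum_jy_{nj}-1\Big)\Big],
\]
where $v$ ranges over the permutation matrices with $v_{nn}=1$. The gradient of each bracket has $2(n-1)$ entries $\pm1$, one entry $n$, and zeros elsewhere, so its norm is $\kappa$. Thus $\psi$ is convex and $1$-Lipschitz. At a permutation matrix $w$ we have
\begin{equation}\label{eq:psi}
\psi(w)=0\ \text{ if }w_{nn}=1,\qquad \psi(w)\le-\frac{n+2}\kappa<-1\le-2\delta\ \text{ if }w_{nn}=0.
\end{equation}
For $y\in P_t$ all entries are at most $1-t$, and $y_{nn}\le1-nt$. Each bracket is therefore at most $-(2n-1)t-n^2t+t=-\kappa^2t$. Hence $\psi\le-\kappa t$ on $P_t$.

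For the second function, fix a permutation matrix $u$ with $u_{nn}=0$, and for small $\varepsilon>0$ let
\[
\ell(y)=\frac1{\sqrt n}\Big[(1-\varepsilon)\Big(1-\sum_iy_{in}\Big)+\varepsilon(u\bullet y-n)\Big].
\]
This function is affine and $1$-Lipschitz. Its maximum over $P$ is $0$, attained only at $u$. On $P_t$ it tends uniformly to $\sqrt n\,t$ as $\varepsilon\to0$.

In each case we construct an admissible $f$ with $f(w)=w_{nn}$ at permutation matrices and $f=\ell/(2\delta)$ on $P_t$. By Lem.~\ref{lem:linear}, every optimal vertex $x$ of $P_t$ then has $\hat x=u$, which does not solve (I).

(b) Let $\delta'=\min(\kappa t,\frac{n+2}\kappa-\delta)$, so that $\delta'>\delta$. Let $\phi$ be continuous and non-decreasing, equal to $0$ on $(-\infty,-\delta']$ and to $1$ on $[-\delta,\infty)$. Put
\[
f=\max\Big(\phi\circ\psi,\ \frac\ell{2\delta}\Big),
\]
which is continuous and quasi-convex. On the open $\delta$-ball about a permutation matrix $w$ we have $\ell/(2\delta)<\frac12$, and $\phi\circ\psi=w_{nn}$ by \eqref{eq:psi}. Since $\ell(w)\le0$, it follows that $f(w)=w_{nn}$ and that $f$ is admissible. On $P_t$ we have $\phi\circ\psi=0<\ell$ for small $\varepsilon$.

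(c) Put
\[
f=\max\Big(0,\ 1+\frac\psi{2\delta},\ \frac\ell{2\delta}\Big).
\]
This function is convex and $\frac1{2\delta}$-Lipschitz, and $f(w)=w_{nn}$ by \eqref{eq:psi}. So it is admissible. The hypothesis says that $\frac{\sqrt n\,t}{2\delta}>1-\frac{\kappa t}{2\delta}$. Hence for small $\varepsilon$ the third term is the largest throughout $P_t$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Perturbations}
It is natural to ask whether a different perturbation would do better still. Call a row or a column a \emph{line}. A \emph{general surrogate} is a non-empty bounded set $Q$ consisting of all non-negative $n\times n$ matrices whose line sums lie in prescribed closed intervals, one for each line. The intervals may be single points or unbounded. A line is \emph{loose} at $x$ if its sum is interior to its interval.

Treat the line sums as bounded variables. Then $Q$ is non-degenerate when, at each vertex, the positive entries and the loose lines together number $2n$, or $2n-1$ if all the intervals are points. The \emph{margin} $\eta$ of a non-degenerate $Q$ is the largest number such that, at every vertex, each positive entry is at least $\eta$ and each loose line sum is at least $\eta$ from the ends of its interval. It measures the precision needed to tell basic variables from non-basic ones. By Lem.~\ref{lem:linear}, $P_t$ and $R_t$ have margin at least $t$ when $t\le1/(n+1)$.

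We call $Q$ \emph{reliable} for a class of objectives if there is a map $\rho$ from its vertices to permutation matrices with the following property: for every $f$ in the class and every vertex $x$ maximizing $f$ over $Q$, the matrix $\rho(x)$ solves (I). The map is arbitrary, except that it does not depend on $f$.

We need a quantitative form of the classical subset sum criterion for non-degeneracy (see \cite{Liu}, Theorem 4.1).

\begin{lem}\label{lem:face}
Let $Q$ be a non-degenerate general surrogate with margin $\eta$. Some face $T$ of $Q$ is a transportation polytope, with row sums $a_i$ and column sums $b_j$, such that
\[
\Big|\sum_{i\in U}a_i-\sum_{j\in V}b_j\Big|\ge\eta
\]
whenever the rows in $U$ and the columns in $V$ together form a non-empty proper subset of the lines with non-zero sum.
\end{lem}
\begin{proof}
The line sums $(a,b)$ of the points of $Q$ form a polytope, defined by the intervals, non-negativity and the single equation $\sum a_i=\sum b_j$. Let $(a,b)$ be one of its vertices, and let $T$ be the preimage of this vertex, which is a face of $Q$. At most one coordinate of $(a,b)$ is both positive and interior to its interval. So if $N$ lines have non-zero sum, at most $2n-N+1$ lines are loose on $T$. By non-degeneracy every vertex of $T$ has at least $N-1$ positive entries.

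We may assume $N>0$. Order the non-zero rows with $U$ first and the non-zero columns with $V$ first. Cut $[0,\sum a_i]$ into consecutive intervals of lengths $a_i$, and also into consecutive intervals of lengths $b_j$. Let $x_{ij}$ be the length of the overlap of the intervals of row $i$ and column $j$. This is the northwest corner vertex of $T$ \cite{DantzigThapa}. Its positive entries are the lengths of the pieces made by the $N-2$ interior cuts. There are at least $N-1$ pieces, each of length at least $\eta$. So the cuts and the two endpoints are pairwise at least $\eta$ apart. The two sums in the statement are two different members of this list.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\ge6$ and $\delta\le\frac16$, and let $Q$ be a non-degenerate general surrogate with margin $\eta$.
\begin{enumerate}[\rm(a)]
\item If $Q$ is reliable for admissible objectives, then $\eta\le4\delta/n^{3/2}$.
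\item If $Q$ is reliable for convex admissible objectives and all its intervals are points, then $\eta\le10\delta/n$.
\item If $Q$ is reliable for convex admissible objectives, then $\eta\le\min(40\delta/\sqrt n,\ 5/n)$.
\end{enumerate}
Up to absolute constants, $P_t$ attains the bounds in {\rm(a)} and {\rm(b)}, and $R_t$ attains the bound in {\rm(c)}.
\end{thm}
\begin{proof}
The last sentence follows from Thm.~\ref{thm:main} and Lem.~\ref{lem:linear}. Let $T$, $a$ and $b$ be as in Lem.~\ref{lem:face}, and put $S_k=\sum_{i\le k}(a_i-b_i)$. If all line sums of $T$ are non-zero, then $S_0,\dots,S_{n-1}$ are pairwise at least $\eta$ apart, however the indices are ordered.

(a) Let $x$ be the northwest corner vertex of $T$ in the natural order. By Lem.~\ref{lem:bad}(i) it is within $\delta$ of a permutation matrix. So all its line sums are non-zero, and its support contains that permutation. The support of $x$ has no two positions $(i,j)$ and $(k,l)$ with $i<k$ and $j>l$. Hence the permutation is the identity and $x$ is tridiagonal. Thus $S_k=x_{k,k+1}-x_{k+1,k}$ for $1\le k<n$, and
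\[
\delta^2\ge\norm{x-I}^2\ge\sum_{k=0}^{n-1}S_k^2\ge\frac1n\sum_{k<l}(S_k-S_l)^2\ge\frac{\eta^2}n\sum_{k<l}(l-k)^2=\eta^2\,\frac{n(n^2-1)}{12}.
\]
The last inequality follows on sorting the $S_k$. This proves (a).

For (b) and (c) we record two consequences of reliability. First, by Lem.~\ref{lem:bad}(ii) every $z\in Q$ is within $\delta$ of $P$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cover}
\sum_{e\in E}z_e\le k+\delta\sqrt{|E|}\qquad\text{for every set $E$ of positions covered by $k$ lines.}
\end{equation}
Second,
\begin{equation}\label{eq:const}
\text{no position $(i,j)$ has $\rho(x)_{ij}=1$ for all vertices $x$ of $Q$,}
\end{equation}
since otherwise $\rho$ would fail for the admissible objective $-y_{ij}$.

(b) Here $Q=T$. The convex admissible function $\max(0,1+\frac{y_{ij}-1}{2\delta})$ equals $y_{ij}$ at permutation matrices. If a line through $(i,j)$ had sum at most $1-2\delta$, this function would vanish on $Q$. Every vertex of $Q$ would then be optimal, contradicting \eqref{eq:const}. So all line sums exceed $1-2\delta$.

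Starting the northwest corner rule at column $j$ gives a $z\in Q$ with $z_{1j}+z_{2j}=\min(b_j,a_1+a_2)$. By \eqref{eq:cover} this is less than $1+2\delta$, while $a_1+a_2>2-4\delta\ge1+2\delta$. Hence $b_j<1+2\delta$, and symmetrically $a_i<1+2\delta$.

The numbers $a_i-b_i$ therefore lie in $(-4\delta,4\delta)$, and they sum to zero. Order them as in the one-dimensional Steinitz lemma: take a non-negative term when the running sum is non-positive, and a negative term otherwise. Then all $|S_k|\le4\delta$. So $(n-1)\eta\le8\delta$, which proves (b).

(c) We first show that $\eta\le5/n$. A point of $T$ is within $\delta$ of $P$, so $\sum_i(a_i-1)^2\le n\delta^2\le n/36$, and likewise for $b$. Hence at least $p=\lceil35n/36\rceil$ rows and at least $p$ columns have sums in $(0,2)$. Starting from $0$, take $p$ steps using only these lines: add an unused $a_i$ when the running sum is non-positive, and subtract an unused $b_j$ otherwise. The $p+1$ running sums lie in $(-2,2)$, and by Lem.~\ref{lem:face} they are pairwise at least $\eta$ apart. So $\eta<4/p<5/n$.

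Put $\theta=\delta\sqrt n$. If $\theta>\frac13$, then $5/n<15\delta/\sqrt n$ and we are done. So assume $\theta\le\frac13$. The function $\max(0,1+\frac{\tr y-n}{2\theta})$ is convex and $\frac1{2\delta}$-Lipschitz. It equals $1$ at $I$ and $0$ at every other permutation matrix, so it is admissible. By \eqref{eq:const} it cannot vanish on $Q$. Hence some vertex $x$ of $Q$ has $\tr x>n-2\theta$. Applying \eqref{eq:cover} to the diagonal positions outside an index set $J$ gives
\begin{equation}\label{eq:diag}
\sum_{j\in J}x_{jj}>|J|-3\theta.
\end{equation}
In particular every $x_{jj}$ is positive, and hence at least $\eta$.

Suppose that $x$ has $N_0$ positive off-diagonal entries, $N_1$ loose columns and $N_2$ loose rows. By non-degeneracy,
\[
N_0+N_1+N_2\ge n-1.
\]
The vertex $x$ has at most $2n$ positive entries, so by \eqref{eq:cover} their total is at most $n+\sqrt2\,\theta$. Subtracting the trace gives $N_0\eta\le4\theta$.

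Next form $k=\lfloor N_1/2\rfloor$ disjoint pairs $(i,j)$ of indices of loose columns. For each pair, move an amount $\eta$ from position $(i,i)$ to position $(i,j)$. The row sums do not change, and only loose column sums change, each by at most $\eta$. So the resulting matrix $z$ lies in $Q$. The $2k$ positions $(j,j)$ and $(i,j)$ are covered by $k$ columns. By \eqref{eq:diag} and \eqref{eq:cover},
\[
k-3\theta+k\eta\ \le\ \sum_{(i,j)}(z_{jj}+z_{ij})\ \le\ k+\delta\sqrt{2k}\ \le\ k+\theta.
\]
Thus $(N_1-1)\eta\le2k\eta\le8\theta$, and symmetrically $(N_2-1)\eta\le8\theta$. Adding the three estimates gives $(n-3)\eta\le20\theta$. Since $n\ge6$, we conclude that $\eta\le40\delta/\sqrt n$.
\end{proof}

\section{An Application to Graph Matching}
Let $A$ and $B$ be the adjacency matrices of two simple graphs on $n$ vertices. Problem GM asks for a permutation matrix that minimizes $\norm{Ax-xB}^2$, or equivalently that maximizes $q(x)=Ax\bullet xB$. Let $\lambda$ be the spectral radius of this quadratic form, which is the product of the spectral radii of $A$ and $B$. For $\mu>\lambda$ the function
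\[
f(x)=q(x)+\mu\norm x^2
\]
is strictly convex, and it equals $q+\mu n$ at permutation matrices. This is the usual reduction of GM to form (I) \cite{Sherali,Maciel,Byrnes}.

Proposition 3.2 of \cite{Byrnes} supplies a $\delta$ of order $1/(\mu\sqrt n)$ for this $f$. With it, Thm.~\ref{thm:old} allows $t$ of order $1/(\mu n^{5/2})$ and Thm.~\ref{thm:main} allows $t$ of order $1/(\mu n)$. For dense graphs $\lambda$ has order $n^2$, so the factor $\mu$ is costly. It can be removed, because on $R_t$ the term $\mu\norm x^2$ acts as an exact penalty against the vertices that are not scaled permutation matrices.

Let $\Delta$ be the smaller of the two maximum degrees, and label the graphs so that it is the maximum degree for $A$. The spectral radius of a symmetric matrix is at least the norm of each of its columns, so $\lambda\ge\Delta$.

\begin{prop}\label{prop:gm}
Let $\mu>\lambda$ and $0<t<\frac1n(1-\frac\Delta\mu)$. The maximizers of $f$ over $R_t$ are exactly the matrices $(1-t)v$, where $v$ is a permutation matrix that solves GM.
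\end{prop}
\begin{proof}
Let $x$ be a vertex of $R_t$, and let $\sigma$ be the permutation with $\hat x_{i,\sigma(i)}=1$. The matrix $y=x/(1-t)$ is non-negative with row sums $1$. Put $p_i=1-y_{i,\sigma(i)}\ge0$. By Lem.~\ref{lem:linear}, $1-p_i\ge x_{i,\sigma(i)}\ge1-nt$. Therefore
\[
\norm y^2\le\sum_i\big((1-p_i)^2+p_i^2\big)=n-2\sum_ip_i(1-p_i)\le n-2(1-nt)\sum_ip_i.
\]
Next, $q(y)=\sum_{i,k}A_{ik}\sum_{j,l}y_{ij}y_{kl}B_{jl}$. The inner sum is a weighted average of zeros and ones, in which $B_{\sigma(i)\sigma(k)}$ has weight $(1-p_i)(1-p_k)\ge1-p_i-p_k$. So it is at most $B_{\sigma(i)\sigma(k)}+p_i+p_k$, and $q(y)\le q(\hat x)+2\Delta\sum_ip_i$. Together these estimates give
\[
f(y)\le f(\hat x)-2\big(\mu(1-nt)-\Delta\big)\sum_ip_i.
\]
By hypothesis $\mu(1-nt)>\Delta$. As $f$ is homogeneous, it follows that $f(x)\le f((1-t)\hat x)$, with equality only if $x=(1-t)\hat x$.

By strict convexity every maximizer over $R_t$ is a vertex. For every permutation matrix $v$, the point $(1-t)v$ lies in $R_t$ and has value $(1-t)^2(q(v)+\mu n)$. The result follows.
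\end{proof}

Taking $t=1/(2n)$ and scaling by $2n$ gives a feasible region with small integer data that does not depend on the graphs.

\begin{cor}\label{cor:gm}
For any $\mu>2\lambda$, the problem
\[
\text{\rm maximize } Ax\bullet xB+\mu\norm x^2\quad\text{\rm subject to}\quad\sum_jx_{ij}=2n-1\ \ (i\le n),\quad\sum_ix_{ij}\le2n\ \ (j\le n),\quad x\ge0 \tag{IV}
\]
is a convex maximization problem over a non-degenerate polytope. Its solutions are exactly the matrices $(2n-1)v$, where $v$ solves GM.
\end{cor}

\section{Conclusions}
In this note we determined how large a non-degenerate perturbation of the assignment polytope can be made while still solving the original problem. Thm.~\ref{thm:main} improves the Optimal Basis Theorem of \cite{Byrnes} and extends it to transportation polytopes. Thm.~\ref{thm:tight} shows that, for the assignment polytope and $\delta\le\frac12$, each of the new thresholds is exact. Together they answer the two questions with which \cite{Byrnes} ends.

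For convex objectives the usable perturbation grows from order $\delta/n^2$ to $\min(\delta/\sqrt n,1/n)$, and Thm.~\ref{thm:lower} shows that no other treatment of the row and column constraints improves this order. For Graph Matching the special form of the objective removes the dependence on $\delta$ altogether (Cor.~\ref{cor:gm}).

Some questions remain. We have not optimized the constants in Thm.~\ref{thm:lower}, and that theorem does not cover schemes that also move the non-negativity constraints. In addition, Prop.~\ref{prop:witness} uses only that rounding is correct for linear objectives and that the surrogate lies close to $P$. It would be interesting to find the best thresholds it yields for other degenerate polytopes, such as general network flow polytopes.

\end{document}
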